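\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries A Short Convergence Proof for the Generalized Proximal Point
Algorithm under Monotonicity of Pairs}
\author{Claude}
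\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Le, Dao, and Th\'era proved weak, strong, and linear convergence of the
Generalized Proximal Point Algorithm for a monotone pair $(F,v)$. We give a short
self-contained proof, in which all three statements come from the expansion of one
square. Weak convergence is established before the limit is identified, and no
resolvent calculus is used. The proof also shows that the closedness of the graph of
$F$ is not needed for weak convergence, and that no assumption on $v^{-1}$ is needed
for linear convergence.
\end{abstract}

\paragraph{Keywords:} Non-monotone inclusions, monotone pairs, warped resolvents,
Minty points, proximal point algorithm.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 49J53.

\section{Introduction}

This note is concerned with the inclusion
\begin{equation}\label{main}
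0\in F(x),
\end{equation}
where $F:\HH\rightrightarrows\HH$ is a possibly non-monotone operator on a real
Hilbert space. For maximally monotone $F$, the classical method is the Proximal Point
Algorithm (\textbf{PPA}) \cite{Roc}. Br\'ezis and Lions \cite{BL} showed that it
converges weakly whenever a solution exists and the step sizes satisfy
$\sum\gamma_n^2=+\infty$ (see also \cite{PS}).

Recently, Le, Dao, and Th\'era \cite{LDT} combined the monotone pairs of Adly,
Cojocaru, and Le \cite{ACL} with the warped resolvents of B\`ui and Combettes
\cite{BC}. Given a kernel $v:\HH\to\HH$ and step sizes $\gamma_n>0$, they studied
\[
(\textbf{GPPA}):\quad x_0\in\HH,\quad
x_{n+1}\in(\gamma_nF+v)^{-1}(v(x_n)),\quad n\in\N .
\]
Their main result \cite[Theorem~4.2]{LDT} assumes that $(F,v)$ is monotone, that $v$
is injective, that \eqref{main} is solvable, and that
$\ran v\subseteq\ran(\gamma_nF+v)$ for all $n$. It asserts the following.
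\begin{enumerate}
\item The iterates converge weakly to a solution when $\sum\gamma_n^2=+\infty$, the
graph of $F$ is strongly-weakly closed, and $v$ is a bijection with weakly continuous
inverse.
\item They converge strongly to the unique solution $x^*$ when $(F,v)$ is
$\alpha$-strongly monotone and $\gamma:=\inf\gamma_n>0$. In this case, (a)
$v(x_n)\to v(x^*)$ with linear rate $(1+\alpha\gamma L^{-2})^{-1}$ when $v$ is
$L$-Lipschitz, and (b) $x_n\to x^*$ linearly when $v$ also has a Lipschitz inverse.
\end{enumerate}

The proof in \cite{LDT} starts from fixed point and Lipschitz properties of the warped
resolvent (Propositions~3.2 and~3.6 there). For (i), it sends each weakly convergent
subsequence of $(v(x_n))$ through $v^{-1}$, recognizes the limit as a solution by
closedness of the graph, returns through $v$, and applies Opial's lemma. Part (ii)
uses a second family of estimates, and the argument for (i) is run again for a
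companion algorithm (\textbf{GPPA1}). The same scheme is followed in \cite{LMaT} for
an inertial method with linear kernel, while \cite{LMoT} obtains linear rates for
constant steps under a weaker form of strong monotonicity. For bijective $v$, one may
instead pass to the monotone operator $F\circ v^{-1}$ (see \cite{ACL} and
\cite[Remark~4.3]{LDT}), but this only hands the proof of (i) over to \cite{BL}.

Our main contribution is a direct proof of the whole theorem, with no preparatory
lemma. We expand $\|v(x_n)-p\|^2$ once, and we let $p$ range over the set of
\emph{Minty points}
\begin{equation}\label{minty}
M:=\{p\in\HH:\ \ip{y}{v(z)-p}\ge0\ \text{ for all }(z,y)\in\gra F\}
\end{equation}
instead of over $v(\zer F)$. The inequalities in \eqref{minty} give the cross term of
the expansion its sign. They are also affine in $p$, so weak limits pass through them
without any assumption on $F$ or $v$. Hence $(v(x_n))$ is seen to converge weakly
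without showing that its cluster points come from solutions, and the limit is
identified afterwards in one line. All of (ii) is read off from the same expansion,
and (\textbf{GPPA1}) needs no separate analysis. As a by-product, the closed graph
assumption in (i) and every assumption on $v^{-1}$ in (ii) disappear.

The tools are classical. The estimate of the residuals is that of Br\'ezis and Lions
\cite{BL}, also used in \cite{LDT}. The comparison of two cluster points is Opial's
argument \cite{Op}, and the use of \eqref{minty} goes back to Minty \cite{Mi}. An
analysis of (\textbf{PPA}) that does not start from a known solution can be found in
\cite{DK}. The simplification lies in the steps that these tools allow us to delete
for pairs. We do not claim to shorten the argument of \cite{BL} in the special case
$v=\Id$.

Sections~\ref{sec2} and~\ref{sec3} contain the definitions. The theorem is proved in
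Section~\ref{sec4}. Section~\ref{sec5}, on which the proof does not depend, gives an
application to small step sizes and two examples. Section~\ref{sec6} concludes.

\section{Notations and background material}\label{sec2}

We write $\N=\{0,1,2,\dots\}$, and we use $\to$ for strong and $\rightharpoonup$ for
weak convergence in $\HH$. For $F:\HH\rightrightarrows\HH$, put
\[
\gra F=\{(z,y):y\in F(z)\},\qquad \ran F=\bigcup_{z\in\HH}F(z),\qquad
\zer F=\{z:0\in F(z)\}.
\]
Let $v:\HH\to\HH$. Following \cite{ACL}, the pair $(F,v)$ is called \emph{monotone} if
\[
\ip{y-y'}{v(z)-v(z')}\ge0\qquad\text{for all }(z,y),(z',y')\in\gra F,
\]
and \emph{$\alpha$-strongly monotone}, where $\alpha>0$, if the left-hand side is
always at least $\alpha\|z-z'\|^2$. Taking $y'=0$, we see that $v(\zer F)\subseteq M$
for every monotone pair.

As in \cite{LDT}, weak continuity and weak cluster points are understood
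sequentially. Besides the Cauchy--Schwarz inequality, the proof uses one fact about
$\HH$: every bounded sequence has a weak cluster point, and therefore converges weakly
if it has only one.

\section{Nonlinear Resolvents}\label{sec3}

Resolvents serve here only to name the algorithms.

\begin{definition}
For $\gamma>0$, the \emph{warped resolvent} \cite{BC} and the \emph{transformed
resolvent} \cite{LDT} are, respectively,
\[
J^v_{\gamma F}=(\gamma F+v)^{-1}\circ v\qquad\text{and}\qquad
T^v_{\gamma F}=v\circ(\gamma F+v)^{-1}.
\]
\end{definition}

Thus (\textbf{GPPA}) reads $x_{n+1}\in J^v_{\gamma_nF}(x_n)$. With $w_n:=v(x_n)$, this
means precisely that
\begin{equation}\label{step}
w_n=w_{n+1}+\gamma_nu_n\qquad\text{for some }u_n\in F(x_{n+1}).
\end{equation}
The step can always be taken when $\ran v\subseteq\ran(\gamma_nF+v)$.

\begin{remark}
Our results hold for any choice of $x_{n+1}$. For a monotone pair with $v$ injective,
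there is only one choice. Indeed, if $v(z)+\gamma y=v(z')+\gamma y'$ with
$(z,y),(z',y')\in\gra F$, then
$\|v(z)-v(z')\|^2=-\gamma\ip{y-y'}{v(z)-v(z')}\le0$.
\end{remark}

\section{Main Results}\label{sec4}

We work under the following assumptions, neither of which asks $v$ to be injective.

\medskip
\noindent\textbf{Assumption 1}: The pair $(F,v)$ is monotone,
$\zer F\ne\varnothing$, and for every $n\in\N$ we have $\gamma_n>0$ and
$\ran v\subseteq\ran(\gamma_nF+v)$.

\smallskip
\noindent\textbf{Assumption 1'}: Assumption 1 holds and $(F,v)$ is $\alpha$-strongly
monotone.

\begin{theorem}\label{t:main}
Let Assumption 1 hold, and let $(x_n)$ be generated by \textup{(\textbf{GPPA})}.
\begin{enumerate}
\item\label{weak} If $\sum\gamma_n^2=+\infty$, then $(v(x_n))$ converges weakly to
some $p\in\HH$, and $p\in v(\zer F)$ as soon as $p\in\ran v$. In particular, if $v$ is
bijective and $v^{-1}$ is weakly continuous, then $(x_n)$ converges weakly to a
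solution of \eqref{main}.
\item\label{strong} If Assumption 1' holds and $\gamma:=\inf\gamma_n>0$, then
\eqref{main} has exactly one solution $x^*$, and $x_n\to x^*$. If moreover $v$ is
$L$-Lipschitz with $L>0$, then, with $\kappa:=(1+\alpha\gamma L^{-2})^{-1}$ and for
all $n\in\N$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|v(x_{n+1})-v(x^*)\|\le\kappa\,\|v(x_n)-v(x^*)\|$;
\item $\|x_{n+1}-x^*\|\le(2\alpha\gamma)^{-1/2}\,\kappa^n\,\|v(x_0)-v(x^*)\|$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{step}, for every $p\in\HH$,
\begin{equation}\label{square}
\|w_n-p\|^2=\|w_{n+1}-p\|^2+2\gamma_n\ip{u_n}{w_{n+1}-p}+\gamma_n^2\|u_n\|^2 .
\end{equation}
If $p\in M$, the middle term is nonnegative, since $(x_{n+1},u_n)\in\gra F$. Then
$\|w_n-p\|$ is nonincreasing, and the last two terms of \eqref{square} are summable.
As $M\supseteq v(\zer F)\neq\varnothing$, the sequence $(w_n)$ is bounded and
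$\sum\gamma_n^2\|u_n\|^2<+\infty$.

\smallskip
\ref{weak}: Monotonicity at $x_{n+1}$ and $x_{n+2}$ gives
$\ip{u_n-u_{n+1}}{\gamma_{n+1}u_{n+1}}\ge0$, so $\|u_{n+1}\|\le\|u_n\|$. Since
$\sum\gamma_n^2=+\infty$, it follows that $u_n\to0$. Passing to the limit along a
subsequence in
\[
\ip{y-u_n}{v(z)-w_{n+1}}\ge0,\qquad (z,y)\in\gra F,
\]
we find that every weak cluster point of $(w_n)$ lies in $M$. For two such points $p$
and $q$, the sequence
\[
2\ip{w_n}{p-q}=\|w_n-q\|^2-\|w_n-p\|^2+\|p\|^2-\|q\|^2
\]
therefore converges, whence $\ip{p}{p-q}=\ip{q}{p-q}$ and $p=q$. Thus
$w_n\rightharpoonup p\in M$.

If $p\in\ran v$, then $p=v(z)+\gamma_0y$ for some $(z,y)\in\gra F$, and
$0\le\ip{y}{v(z)-p}=-\gamma_0\|y\|^2$. Hence $z\in\zer F$ and $p=v(z)$. If $v$ is
bijective with weakly continuous inverse, this gives
$x_n=v^{-1}(w_n)\rightharpoonup z$.

\smallskip
\ref{strong}: Take any $x^*\in\zer F$, and put $p=v(x^*)$ and $r_n=\|w_n-p\|$. Strong
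monotonicity gives
\begin{equation}\label{cross}
\ip{u_n}{w_{n+1}-p}\ge\alpha\|x_{n+1}-x^*\|^2 .
\end{equation}
The middle term of \eqref{square} tends to $0$ and $\gamma_n\ge\gamma$, so
$x_n\to x^*$. In particular, $x^*$ is unique.

If $v$ is $L$-Lipschitz and $\mu:=\alpha L^{-2}$, then \eqref{cross} yields
$\ip{u_n}{w_{n+1}-p}\ge\mu r_{n+1}^2$, and hence $\|u_n\|\ge\mu r_{n+1}$. Inserting
both bounds in \eqref{square}, we get $r_n^2\ge(1+\gamma\mu)^2r_{n+1}^2$, which is
(a). Keeping only the middle term, we get
$2\alpha\gamma\|x_{n+1}-x^*\|^2\le r_n^2\le\kappa^{2n}r_0^2$, which is (b).
\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{t:main} contains \cite[Theorem~4.2]{LDT} item by item, with the
same rate $\kappa$. When $v^{-1}$ is $\ell$-Lipschitz, (a) also gives the bound
$\|x_n-x^*\|\le\ell L\kappa^n\|x_0-x^*\|$ obtained in the proof there.
\item Assertion (b) covers new cases. On $\R$, let $F(x)=x+x^3/3$ and $v=\arctan$.
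Since $F'v'=1$, the Cauchy--Schwarz inequality for integrals shows that $(F,v)$ is
$1$-strongly monotone. Each $\gamma_nF+v$ is onto and $v$ is $1$-Lipschitz, but
$v^{-1}$ is not Lipschitz on $\ran v$.
\end{enumerate}
\end{remark}

The next statement contains \cite[Theorem~4.5]{LDT}. Its first part requires neither a
closed graph nor any continuity of $v^{-1}$.

\begin{corollary}
Let Assumption 1 hold, and consider
\[
\textup{(\textbf{GPPA1})}:\quad w_0\in\ran v,\quad
w_{n+1}\in T^v_{\gamma_nF}(w_n),\quad n\in\N .
\]
\begin{enumerate}
\item If $\sum\gamma_n^2=+\infty$, then $(w_n)$ converges weakly to some $p$. If $v$
is also bijective, then $v^{-1}(p)$ solves \eqref{main}.
\item If Assumption 1' holds, $v$ is $L$-Lipschitz, and $\gamma:=\inf\gamma_n>0$, then
$w_n\to v(x^*)$ with linear rate $(1+\alpha\gamma L^{-2})^{-1}$, where $x^*$ is the
solution of \eqref{main}.
\end{enumerate}
\end{corollary}

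\begin{proof}
Choose $x_0$ with $v(x_0)=w_0$, and $x_{n+1}\in(\gamma_nF+v)^{-1}(w_n)$ with
$v(x_{n+1})=w_{n+1}$. Then $(x_n)$ is generated by (\textbf{GPPA}), and
Theorem~\ref{t:main} applies.
\end{proof}

\section{Applications and Examples}\label{sec5}

\subsection{Strong Convergence with Small Step Sizes}

A few more lines give the exact condition on the steps for strong convergence, still
without any continuity of $v$.

\begin{proposition}
Let Assumption 1' hold, let $x^*\in\zer F$, and suppose that $\sum\gamma_n=+\infty$.
Then every sequence generated by \textup{(\textbf{GPPA})} converges strongly to $x^*$.
\end{proposition}

\begin{proof}
Put $a_n=\|x_n-x^*\|^2$. By \eqref{square} and \eqref{cross},
$\sum\gamma_na_{n+1}<+\infty$. For $n\ge1$, strong monotonicity at $x_n$ and $x_{n+1}$
gives
\[
2\alpha\gamma_n^{-1}\|x_{n+1}-x_n\|^2\le2\ip{u_{n-1}-u_n}{u_n}
\le\|u_{n-1}\|^2-\|u_n\|^2 .
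\]
Hence $\varepsilon_n:=\gamma_na_{n+1}+\gamma_n^{-1}\|x_{n+1}-x_n\|^2$ is summable.
Moreover,
\[
a_{n+1}-a_n\le2\ip{x_{n+1}-x^*}{x_{n+1}-x_n}\le\varepsilon_n .
\]
So $a_n+\sum_{k\ge n}\varepsilon_k$ is nonincreasing, and $(a_n)$ converges. The limit
is $0$ because $\sum\gamma_na_{n+1}<+\infty$ and $\sum\gamma_n=+\infty$.
\end{proof}

The condition cannot be weakened. For $F=v=\Id$ and $x_0\ne0$, we have
$x_n=x_0\prod_{k<n}(1+\gamma_k)^{-1}$, which tends to $0$ only if
$\sum\gamma_n=+\infty$.

\subsection{What Cannot Be Removed}

In \cite{LDT}, a well-defined $v^{-1}$ means a bijective $v$ (see Remark~4.3 there).
The first example shows that injectivity would not be enough, and that the condition
$p\in\ran v$ in Theorem~\ref{t:main}\ref{weak} can fail. A related phenomenon for
degenerate preconditioners appears in \cite{Al}.

\begin{example}
On $\R$, let $v(x)=x-1$ for $x\le0$ and $v(x)=1/x$ for $x>0$, and let $F=\max\{v,0\}$.
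Then $(F,v)$ is monotone, $\gra F$ is closed, and $\zer F=(-\infty,0]$. For every
$\gamma>0$,
\[
\ran(\gamma F+v)=\ran v=(-\infty,-1]\cup(0,+\infty),
\]
and $v^{-1}$ is single-valued and continuous on this set. Yet $x_0=1$ and
$\gamma_n\equiv1$ give $x_n=2^n$, so that $v(x_n)\to0\notin\ran v$.
\end{example}

One might also hope to shorten the proof of \ref{weak} by using monotonicity only
against solutions, that is, only the inclusion $v(\zer F)\subseteq M$. This is
impossible, even if the graph is assumed closed.

\begin{example}
Let $(e_j)_{j\in\N}$ be the standard basis of $\HH=\ell^2$, and let $K$ be the compact
linear operator with $Ke_j=2^{-j}e_j$. Take $v=\Id$ and
\[
F(x)=\{y\in\HH:\ \ip{y}{x}\ge0,\ \|y\|\ge\|Kx\|\}.
\]
Then $\zer F=\{0\}\subseteq M$, and the range condition holds because $F(0)=\HH$.
Since $K$ is compact, the graph is strongly-weakly closed: $z_n\rightharpoonup z$,
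$y_n\to y$, and $y_n\in F(z_n)$ imply $y\in F(z)$.

Start from $x_0=e_0$ and proceed in stages $j=1,2,\dots$. Stage $j$ is a full turn in
the plane spanned by $e_0$ and $e_j$, made in $2^{j+2}$ steps. Each step rotates the
current point by $\theta_j=2^{-j-1}\pi$ and multiplies it by $\cos\theta_j$. Then
$x_n-x_{n+1}\perp x_{n+1}$, so \eqref{step} holds with
$\gamma_n:=\|x_n-x_{n+1}\|/\|Kx_{n+1}\|$. At the quarter turn of stage $j$, the point
$x_{n+1}$ is a multiple of $e_j$ and $\gamma_n=2^j\tan\theta_j>1$. Hence
$\sum\gamma_n^2=+\infty$. On the other hand, $\sum_j2^{j+2}\theta_j^2<+\infty$, so
$\|x_n\|$ decreases to some $\rho>0$. Both $\rho e_0$ and $-\rho e_0$ are cluster
points, and $(x_n)$ does not converge weakly.
\end{example}

\section{Conclusion}\label{sec6}

The convergence theory of (\textbf{GPPA}) and (\textbf{GPPA1}) rests on the expansion
\eqref{square} at Minty points and on the decrease of the residuals. For the weak
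convergence of $(v(x_n))$, no topological assumption on $F$ or $v$ is involved.
Surjectivity of $v$ serves only to identify the limit, and weak continuity of $v^{-1}$
only to return to $(x_n)$. It would be interesting to know whether the inertial method
of \cite{LMaT} admits an equally short analysis with nonlinear kernels.

\begin{thebibliography}{99}

\bibitem{ACL} S. Adly, M. G. Cojocaru, and B. K. Le, State-dependent sweeping
processes: asymptotic behavior and algorithmic approaches, \emph{J. Optim. Theory
Appl.} 202 (2024), 932--948.

\bibitem{Al} J. H. Alcantara, Degenerate preconditioned proximal point algorithms as
forward methods for nonmonotone inclusions, arXiv:2611.20523 (2026).

\bibitem{BL} H. Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes,
\emph{Israel J. Math.} 29 (1978), 329--345.

\bibitem{BC} M. N. B\`ui and P. L. Combettes, Warped proximal iterations for monotone
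inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.

\bibitem{DK} B. Djafari Rouhani and H. Khatibzadeh, On the proximal point algorithm,
\emph{J. Optim. Theory Appl.} 137 (2008), 411--417.

\bibitem{LDT} B. K. Le, M. N. Dao, and M. Th\'era, Solving non-monotone inclusions
using monotonicity of pairs of operators, \emph{J. Optim. Theory Appl.} 207 (2025),
Article 18. Statements are numbered as in arXiv:2501.13637 (January 2025).

\bibitem{LMaT} B. K. Le, Z. Mazgouri, and M. Th\'era, Monotonicity of pairs of
operators and generalized inertial proximal method, arXiv:2601.12738 (2026).

\bibitem{LMoT} B. K. Le, B. S. Mordukhovich, and M. Th\'era, Convergence and stability
analysis of a generalized proximal point algorithm and its inexact version,
arXiv:2608.01584 (2026).

\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke
Math. J.} 29 (1962), 341--346.

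\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations
for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{PS} J. Peypouquet and S. Sorin, Evolution equations for maximal monotone
operators: asymptotic analysis in continuous and discrete time, \emph{J. Convex Anal.}
17 (2010), 1113--1163.

\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm,
\emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\end{thebibliography}
\end{document}
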